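# A half-space method for pseudomonotone variational inequalities with nonsmooth, strictly feasible constraints in smooth uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variational inequalities with a continuous pseudomonotone operator and continuous convex constraints satisfying Slater's condition. We give a method that never projects onto the feasible set. Each iteration uses either one value of the operator or one subgradient of a violated constraint. In a smooth, uniformly convex Banach space, if a solution exists, the iterates converge strongly to the generalized projection of the initial point onto the solution set. Lipschitz continuity, weak continuity and differentiability of the constraints are not needed. If the space is $p$-uniformly convex and the operator is $\nu$-Hölder continuous near the limit, then $k$ iterations give a feasible point with residual at most $k^{-\nu/p+o(1)}$. In $\ell_p$, $2\le p<\infty$, no deterministic method has a better worst-case exponent, even without constraints. These results correct and, under Slater's condition, strengthen a theorem of Oyewole, Abass, Mebawondu and Aremu.

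**Keywords** Variational inequality · Pseudomonotone operator · Nonsmooth constraint · Strong convergence · Rate of convergence · Banach space

**Mathematics Subject Classification** 47J20 · 49J40 · 65K15 · 90C60

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$, let $h_1,\dots,h_m:E\to\mathbb R$ be convex, and put $C=\{x\in E: h_i(x)\le 0,\ i=1,\dots,m\}$. For $F:C\to E^*$, the Variational Inequality Problem (VIP) asks for $x\in C$ with

$$\langle F(x),y-x\rangle\ge 0\quad\forall\,y\in C. \tag{1.1}$$

Its solution set is written $Sol(F,C)$.

In Hilbert spaces, the extragradient method of Korpelevich [14] solves (1.1) for monotone Lipschitz operators with two projections onto $C$ per iteration. The methods of Tseng [20] and of Censor, Gibali and Reich [6] need only one. Even one projection is a convex program, so Fukushima [11] and later authors (see [5]) replaced $C$ by half-spaces obtained from the constraints.

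Oyewole et al. [18] combined this idea with Tseng's method in a 2-uniformly convex, uniformly smooth space. From an inertial point $w_k$, they compute

$$\begin{cases}
C_k=\{z: h_i(w_k)+\langle h_i'(w_k),z-w_k\rangle\le 0,\ i=1,\dots,m\},\\
y_k=\Pi_{C_k}J^{-1}(Jw_k-\alpha_kF(w_k)),\\
z_k=J^{-1}(Jy_k-\alpha_k(F(y_k)-F(w_k))),\\
x_{k+1}=J^{-1}(\beta_kJu+(1-\beta_k)Jz_k),
\end{cases}\tag{1.2}$$

where $J$ is the duality mapping and $\Pi$ the generalized projection. Their Theorem 3.8 asserts that $x_k\to\Pi_{Sol(F,C)}u$ when $F$ is pseudomonotone, Lipschitz and weakly sequentially continuous and the $h_i'$ are Lipschitz. No rate is given. The proof applies (1.1) with $y=y_k$, although $y_k$ need not lie in $C$. Example 4.1 below shows that the assertion fails, even under Slater's condition.

Rates for pseudomonotone problems are known when the feasible set is handled exactly. Dang and Lan [8] reach residual $\varepsilon$ in $O(\varepsilon^{-2/\nu})$ steps for $\nu$-Hölder operators, using proximal steps onto $C$. Diakonikolas, Daskalakis and Jordan [9] need $O(\varepsilon^{-p})$ steps for unconstrained Lipschitz problems in $\ell_p$ norms, $p\ge2$. Both papers work in finite dimensions and assume only that a Minty solution exists.

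For methods that only linearize the constraints, the rates we know of concern monotone operators or small perturbations of them. Smooth constraints in Euclidean space are treated in [22, 23], and Lipschitz constraints in finite dimensions in [2]. Díaz Millán [10] proves strong convergence, with rates, for maximal monotone operators and a nonsmooth constraint in Hilbert space. That method needs a known Slater point and an oracle that approximately evaluates the Minty gap. Konnov's combined relaxation method [13] converges for generalized monotone operators and nonsmooth constraints in finite dimensions.

We show that, under Slater's condition, a single separating half-space per iteration suffices for the exponents of [8, 9]. Compared with [18, Theorem 3.8], our Theorem 3.9 has the following features:

(i) $F$ is only continuous and pseudomonotone on $C$, and is never evaluated outside $C$;

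(ii) the $h_i$ need not be differentiable, and an iteration uses at most one subgradient;

(iii) $E$ is any smooth, uniformly convex space, so every $L^r$ with $1<r<\infty$ is covered;

(iv) if $E$ is $p$-uniformly convex and $F$ is $\nu$-Hölder near the limit, the outputs are feasible and have residual at most $k^{-\nu/p}e^{O(\sqrt{\log k})}$. For deterministic methods in $\ell_p$ this exponent is optimal.

We add Slater's condition to the hypotheses of [18], and our iteration is not of Tseng type. It needs no line search, and no knowledge of a Slater point or of the Hölder exponent or constant.

The building blocks are classical. We use Polyak's switching between objective and constraint [19], normalized dual steps and their analysis through an inscribed ball [16, 17], and Haugazeau's projection onto two half-spaces [4, 12]. As in [13], an inner loop produces a separating half-space. The main new step is the localization in Lemmas 3.7 and 3.8. It plays the role of recursive regularization [3]. Adding a regularizer can destroy pseudomonotonicity, so we instead intersect $C$ with shrinking balls and bound their effect on the residual.

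Section 2 collects the tools. Section 3 contains the method and its analysis. Section 4 gives the counterexample and the lower bound, and Section 5 concludes.

## 2 Preliminaries

Throughout, $E$ is smooth and uniformly convex, and $B(a,r)$ denotes a closed ball. The normalized duality mapping $J:E\to E^*$ is determined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$. It is a homogeneous bijection, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$. Its inverse is the duality mapping of $E^*$ and is uniformly continuous on bounded sets [7]. Put

$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2,$$

so that $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$. For a nonempty closed convex set $K$, the generalized projection $\Pi_Ku$ is the unique minimizer of $\phi(\cdot,u)$ over $K$ [1].

The space is *$p$-uniformly convex*, $2\le p<\infty$, if its modulus of convexity satisfies $\delta_E(\epsilon)\ge c\epsilon^p$ for some $c>0$. In that case, with $1/p+1/q=1$, the modulus of smoothness of $E^*$ satisfies $\rho_{E^*}(t)\le c_0t^q$ for some $c_0$ and all $t>0$. The space $L^r$ has this property with $p=\max\{r,2\}$. See [15, Section 1.e].

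Define

$$\psi(t)=\sup\{\|f+e\|^2-\|f\|^2-2\langle e,J^{-1}f\rangle:\ f,e\in E^*,\ \|f\|\le1,\ \|e\|\le t\}$$

and $\gamma(r)=\sup_{0<t\le1}(2tr-\psi(t))$. The next lemma records standard estimates in the form we need.

**Lemma 2.1**

(a) *$\psi(t)/t\to0$ as $t\downarrow0$. The function $\gamma$ is nondecreasing, and $\gamma(r)>0$ for $r>0$.*

(b) *If $R>0$ and $\|x\|,\|y\|\le R$, then $\phi(x,y)\ge R^2\gamma(\|x-y\|/R)$.*

(c) *If $E$ is $p$-uniformly convex and $\kappa=1+4c_0$, then $\psi(t)\le\kappa t^q$ on $(0,1]$ and $\gamma(r)\ge(2\kappa)^{1-p}r^p$ on $(0,2]$.*

*Proof* (a) By convexity, the expression defining $\psi$ is at most $2\langle e,J^{-1}(f+e)-J^{-1}f\rangle$. Uniform continuity of $J^{-1}$ gives $\psi(t)=o(t)$, and the claims on $\gamma$ follow.

(b) By homogeneity take $R=1$. For $\|e\|\le t$,

$$2\langle Jy+e,x\rangle-\|x\|^2\le\|Jy+e\|^2\le\|y\|^2+2\langle e,y\rangle+\psi(t).$$

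Thus $\phi(x,y)\ge2\langle e,x-y\rangle-\psi(t)$. Take the supremum over $e$ and $t$.

(c) For $f\ne0$ we have

$$\|f+e\|+\|f-e\|\le2\|f\|\big(1+\rho_{E^*}(\|e\|/\|f\|)\big),\qquad \|f-e\|\ge\|f\|-\frac{\langle e,J^{-1}f\rangle}{\|f\|}.$$

Hence

$$\|f+e\|^2-\|f\|^2\le2\|f\|(\|f+e\|-\|f\|)+\|e\|^2\le2\langle e,J^{-1}f\rangle+4c_0\|f\|^{2-q}\|e\|^q+\|e\|^2.$$

This gives the bound on $\psi$, the case $f=0$ being trivial. For $\gamma$, take $t=(r/(2\kappa))^{p-1}$. □

**Definition 2.2** An operator $F:C\to E^*$ is *pseudomonotone* if, for all $x,y\in C$,

$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge0.$$

It is *$\nu$-Hölder* on $K\subset C$ with constant $L$, where $0<\nu\le1$, if $\|F(x)-F(y)\|\le L\|x-y\|^\nu$ on $K$.

**Lemma 2.3** [21] *Let $K\subset E$ be nonempty, closed and convex, and let $F:K\to E^*$ be continuous and pseudomonotone. Then*

$$Sol(F,K)=\{z\in K:\langle F(x),x-z\rangle\ge0\ \ \forall\,x\in K\}.$$

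*This set is closed and convex, and it is nonempty if $K$ is bounded.*

**Definition 2.4** The *residual* of $v\in C$ is

$$\operatorname{res}(v)=\inf\{\varepsilon\ge0:\ \langle F(v),v-y\rangle\le\varepsilon\|v-y\|+\varepsilon^2\ \ \forall\,y\in C\}.$$

It vanishes exactly on $Sol(F,C)$, and it equals $\|F(v)\|$ when $C=E$. In a Hilbert space, the point $y=P_C(v-F(v))$ satisfies $\|v-y\|^2\le\langle F(v),v-y\rangle$. Therefore the natural residual obeys $\|v-P_C(v-F(v))\|\le2\operatorname{res}(v)$.

## 3 Main result

We work under the following hypotheses.

**Assumption 3.1**

(A1) *$E$ is smooth and uniformly convex.*

(A2) *The $h_i$ are convex and continuous, and some $s\in E$ satisfies $h_i(s)<0$ for all $i$.*

(A3) *$F:C\to E^*$ is norm-to-norm continuous and pseudomonotone.*

(A4) *$Sol(F,C)\ne\emptyset$.*

By (A2), $C$ contains a ball $B(s,r_0)$. This ball is used only in the analysis. Fix $u\in E$ and put $x^*=\Pi_{Sol(F,C)}u$. Choose $\theta_n\in(0,1]$ with

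$$2^n\psi(\theta_n)\le\frac12,\qquad \tau_n:=\frac1{2^n\theta_n}\to0. \tag{3.1}$$

Such a sequence exists by Lemma 2.1(a) and depends only on $E$. If $E$ is $p$-uniformly convex, we take

$$\theta_n=(2^{n+1}\kappa)^{-1/q},\quad\text{so that}\quad\tau_n=(2\kappa)^{1/q}\,2^{-n/p}. \tag{3.2}$$

**Directions.** Let $S$ be the intersection of $C$ with finitely many closed balls, possibly none. For $x\in E$ select $e\in E^*$ as follows.

- If $x\in S$, take $e=F(x)$.
- If $x\notin S$, pick one violated constraint. Take $e\in\partial h_i(x)$ if it is $h_i\le0$, and $e=J(x-b)$ if it is a ball with centre $b$.

Put $g_S(x)=e/\|e\|$, with $g_S(x)=0$ if $e=0$.

**Walks.** Given $n$, the *walk* for $S$ with centre $a$ and radius $d$ starts from $f_0=0$ and computes

$$w_j=a+J^{-1}f_j,\qquad f_{j+1}=f_j-\theta_nd\,g_S(w_j),\qquad j=0,\dots,2^n-1. \tag{3.3}$$

It stops as soon as $\|f_{j+1}\|>d$, and we then say that it *escapes* with $f=f_{j+1}$. If this never happens, the walk is *trapped*. In both cases its points $w_j$ lie in $B(a,d)$.

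---

**Algorithm 1** Localized half-space method for VIP.

---

**Initialization:** Choose $u\in E$ and $\{\theta_n\}$ as above.

**Stage $n=1,2,\dots$:** Put $M=\lceil\sqrt n\,\rceil$, $S_0=C$ and $d_l=2^{-M(l+1)}$ for $0\le l\le M$. Begin at level $l=0$.

**Step 1:** If $l=0$, let $\Phi=\phi(\cdot,u)$, and let $a$ be the point $a_0$ of the previous stage ($a=u$ if $n=1$). If $l\ge1$, let $\Phi=\|\cdot-a_{l-1}\|^2$ and $a=a_{l-1}$.

**Step 2:** Run the walk for $S_l$ with centre $a$ and radius $d_l$. If it is trapped, put $a_l=a$ and go to Step 3. If it escapes with $f$, form

$$H=\{z:\langle f,z-a\rangle\ge\tfrac14\|f\|^2\},\qquad W(a)=\{z:\langle\Phi'(a),z-a\rangle\ge0\},$$

replace $a$ by the minimizer of $\Phi$ over $H\cap W(a)$, and repeat Step 2.

**Step 3:** If no point of the trapped walk lies in $S_l$, end the stage. Otherwise put

$$S_{l+1}=S_l\cap B(a_l,2d_l).$$

If $l<M$, increase $l$ by one and go to Step 1. If $l=M$, output a point $v_n\in S_M$ of the trapped walk and end the stage.

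---

An *iteration* is one step of (3.3). We write $\{x_k\}$ for the sequence of all points $w_j$, in the order in which they are computed.

**Remark 3.2** The only projections in Algorithm 1 are onto intersections of two half-spaces, and there is at most one per walk. The functions $h_i$ serve only to decide whether $x\in C$ and, if not, to separate $x$ from $C$.

**Remark 3.3** If $x\notin S$, the subgradient inequality gives

$$\|g_S(x)\|=1\quad\text{and}\quad\langle g_S(x),x-z\rangle\ge0\quad\forall\,z\in S. \tag{3.4}$$

Together with Lemma 2.3, this shows that $\langle g_S(x),x-z\rangle\ge0$ for all $x\in E$ and $z\in Sol(F,S)$.

Assumption 3.1 is in force in the lemmas below. The first shows that both outcomes of a walk carry information.

**Lemma 3.4** *Consider a walk for $S$ with centre $a$ and radius $d$ in stage $n$.*

(a) *If it escapes, then $Sol(F,S)\subset H$.*

(b) *Suppose it is trapped. Let $B(z,\eta)\subset S$ with $\eta\ge\tau_n(\|z-a\|+d)$. Then there are a point $w\in S$ of the walk and a point $z'\in B(z,\eta)$ with $\langle F(z'),w-z'\rangle\le0$.*

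*Proof* Write $g_j=g_S(w_j)$. Whenever step $j$ is performed we have $\|f_j\|\le d$, so the definition of $\psi$ gives

$$\|f_{j+1}\|^2\le\|f_j\|^2-2\theta_nd\langle g_j,w_j-a\rangle+d^2\psi(\theta_n).$$

Sum over all steps of the walk, and let $f=-\theta_nd\sum_jg_j$ be the last functional. By (3.1), for every $z\in E$,

$$\|f\|^2+2\theta_nd\sum_j\langle g_j,w_j-z\rangle\le2\langle f,z-a\rangle+\frac{d^2}2. \tag{3.5}$$

(a) For $z\in Sol(F,S)$ the sum is nonnegative by Remark 3.3. Since $d<\|f\|$, we obtain $\langle f,z-a\rangle\ge\|f\|^2/4$.

(b) Now the sum has $2^n$ terms and $\|f\|\le d$. By (3.5), some $j$ satisfies

$$\langle g_j,w_j-z\rangle\le\tau_n(\|z-a\|+d/4)<\eta. \tag{3.6}$$

If $w_j\notin S$, applying (3.4) to the points of $B(z,\eta)$ would give $\langle g_j,w_j-z\rangle\ge\eta$. Hence $w_j\in S$.

There is $z'\in B(z,\eta)$ with $\langle F(w_j),z'-w_j\rangle\ge0$. This is trivial if $F(w_j)=0$, and otherwise it follows from (3.6) and $\|g_j\|=1$. Pseudomonotonicity now gives $\langle F(z'),z'-w_j\rangle\ge0$. □

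Fix a number $R_0\ge1+2\|u\|+\|x^*\|$.

**Lemma 3.5** *Algorithm 1 is well defined, and at each level of stage $n$ at most $1/\gamma(2^{-M}/(8R_0))$ walks escape. Every centre $a$ at a level $l\ge1$ satisfies $\|a-a_{l-1}\|\le2d_{l-1}$. Along the level-0 centres of all stages, $\phi(a,u)$ is nondecreasing, $\|a\|\le R_0$, and*

$$\phi(x^*,a)\le\phi(x^*,u)-\phi(a,u). \tag{3.7}$$

*Proof* If a level $l\ge1$ is reached, then $S_l$ is nonempty and bounded by Step 3. Hence $Sol(F,S_l)\ne\emptyset$ at every level, by Lemma 2.3 or (A4).

We claim that $Sol(F,S_l)\subset W(a)$ for every centre $a$. At the start of a level, either $\Phi'(a)=0$ or the inclusion is inherited from the previous stage. Suppose it holds for $a$ and the walk escapes. By Lemma 3.4(a), $H\cap W(a)$ contains $Sol(F,S_l)$, so the new centre $a^+$ exists and is unique. Its optimality condition says that $H\cap W(a)\subset W(a^+)$. This proves the claim.

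Put $b=0$ if $l=0$. If $l\ge1$, put $b=a_{l-1}$ and $R_l=2d_{l-1}$. In both cases

$$\Phi(z)-\Phi(a)-\langle\Phi'(a),z-a\rangle=\phi(z-b,a-b),$$

and therefore

$$\Phi(z)\ge\Phi(a)+\phi(z-b,a-b)\quad\forall\,z\in W(a). \tag{3.8}$$

For $l=0$, taking $z=x^*$ gives (3.7). For $l\ge1$, take any $z\in Sol(F,S_l)\subset B(b,R_l)$. In both cases we conclude that $0\le\Phi(a)\le R_l^2$ and $\|a-b\|\le R_l$.

Since $a^+\in H$, we have $\|a^+-a\|\ge\|f\|/4>d_l/4$. By (3.8) and Lemma 2.1(b), each escape increases $\Phi$ by at least $R_l^2\gamma(d_l/(4R_l))$. The bound on the number of escapes follows from $d_l/(4R_l)\ge2^{-M}/(8R_0)$. □

The next lemma takes the place of weak continuity.

**Lemma 3.6** *Let $\varrho<\phi(x^*,u)$ and $K=\{w\in C:\phi(w,u)\le\varrho\}$. There is a ball $B(z,\eta)\subset C$, $\eta>0$, such that*

$$\langle F(z'),w-z'\rangle>0\quad\forall\,z'\in B(z,\eta),\ w\in K.$$

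*Proof* We may assume $K\ne\emptyset$. Choose $\varrho'\in(\varrho,\phi(x^*,u))$ and put $K'=\{w\in C:\phi(w,u)\le\varrho'\}$. Lemma 2.3 gives a point $z_0\in Sol(F,K')$. Since $\phi(z_0,u)<\phi(x^*,u)$, this point does not solve (1.1). So there is $y\in C$ with $\delta:=\langle F(z_0),z_0-y\rangle>0$.

Choose $t\in(0,1)$ with $(1-t)\varrho+t\phi(y,u)\le\varrho'$. For $w\in K$, convexity gives $(1-t)w+ty\in K'$, whence

$$\langle F(z_0),w-z_0\rangle\ge\frac{t\delta}{1-t}.$$

The set $K$ is bounded and $F$ is continuous at $z_0$. Hence $\langle F(z'),w-z'\rangle>0$ for all $w\in K$ and all $z'\in C$ in some neighbourhood of $z_0$. This neighbourhood contains a ball lying in $C$, namely a small homothetic image of $B(s,r_0)$ about $z_0$. □

We turn to the rate. Put

$$D_0=R_0+\|s\|+r_0,\qquad\sigma=r_0/D_0,\qquad\beta_n=8^{M+1}\tau_n/\sigma.$$

**Lemma 3.7** *Suppose $\beta_n\le1$. Then stage $n$ passes through all levels and produces an output. Moreover, for each $l\le M$ and $z\in S_{l+1}$ there are $w\in S_l\cap B(a_l,d_l)$ and $z'\in C\cap B(z,\beta_nd_l)$ with $\langle F(z'),w-z'\rangle\le0$.*

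*Proof* Put $\sigma_l=8^{-l}\sigma$, and $D_l=4d_{l-1}$ for $l\ge1$. For $0\le l\le M$ we then have $D_l\ge2d_l$ and $\sigma_l\ge\sigma_l\beta_n\ge8\tau_n$. We prove by induction that level $l$ is reached and that

$$S_l\cap B(a_l,D_l)\ \text{ contains a ball } U_l \text{ of radius }\sigma_lD_l. \tag{3.9}$$

For $l=0$ take $U_0=B(s,r_0)$.

Assume (3.9). Let $z\in S_l\cap B(a_l,2d_l)$ and $0<r\le d_l$. Since $U_l\subset B(z,2D_l)$, the homothety with centre $z$ and ratio $r/(2D_l)$ shows that

$$S_l\cap B(z,r)\ \text{ contains a ball of radius }\sigma_lr/2. \tag{3.10}$$

As $\sigma_lD_l\ge\tau_n(D_l+d_l)$, Lemma 3.4(b) applies to $U_l$. Thus the trapped walk at level $l$ has a point $w\in S_l$, and $S_{l+1}$ is defined. By (3.10) with $z=w$ and $r=d_l$, the set $S_{l+1}$ contains a ball of radius $\sigma_ld_l/2=\sigma_{l+1}D_{l+1}$. If $l<M$, this ball lies in $B(a_{l+1},4d_l)$, because $\|a_{l+1}-a_l\|\le2d_l$. The induction is complete.

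Finally, let $z\in S_{l+1}$ and use (3.10) with $r=\beta_nd_l$. The resulting ball has radius at least $4\tau_nd_l$, and its centre is within $3d_l$ of $a_l$. Lemma 3.4(b) supplies $w$ and $z'$. □

We now remove the artificial balls one at a time.

**Lemma 3.8** *Suppose $\beta_n\le1$. Suppose also that, on $C\cap B(a_0,3d_0)$, the operator $F$ is $\nu$-Hölder with constant $L$ and $\|F\|\le\Gamma$. Then*

$$\operatorname{res}(v_n)\le4^{M+1}(4L+\Gamma)\beta_n^\nu+3L\,2^{-\nu n}+(6\Gamma)^{1/2}\,2^{-n/2}. \tag{3.11}$$

*Proof* By Lemmas 3.7 and 2.3 there is $z\in Sol(F,S_{M+1})$. For $0\le l\le M+1$, let $\mu_l$ be the least $\mu\ge0$ such that

$$\langle F(z),z-y\rangle\le\mu\|z-y\|\quad\forall\,y\in S_l.$$

Then $\mu_{M+1}=0$ and $\mu_0\le\Gamma$.

Fix $l\le M$, write $d=d_l$, and take $w,z'$ from Lemma 3.7. Both $z$ and $z'$ lie in $C\cap B(a_0,3d_0)$. Also $\|w-z\|\le3d$ and $\|w-z'\|\le4d$. With $\epsilon=(4L+\Gamma)\beta_n^\nu$, we get

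$$\begin{aligned}
\langle F(z),w-z\rangle&=\langle F(z)-F(z'),w-z'\rangle+\langle F(z'),w-z'\rangle+\langle F(z),z'-z\rangle\\
&\le4dL(\beta_nd)^\nu+\Gamma\beta_nd\le\epsilon d.
\end{aligned}\tag{3.12}$$

Let $y\in S_l$, and put $r=\|y-z\|$ and $y'=(dy+rw)/(d+r)$. Then $y'\in S_l$ and

$$\|y'-a_l\|\le\frac{d(2d+r)+rd}{d+r}=2d,$$

so $y'\in S_{l+1}$. Multiplying $\langle F(z),z-y'\rangle\le\mu_{l+1}\|z-y'\|$ by $d+r$ gives

$$d\langle F(z),z-y\rangle+r\langle F(z),z-w\rangle\le\mu_{l+1}(dr+3dr).$$

By (3.12), $\langle F(z),z-y\rangle\le(4\mu_{l+1}+\epsilon)r$. Thus $\mu_l\le4\mu_{l+1}+\epsilon$, and consequently $\mu_0\le4^{M+1}\epsilon$.

It remains to pass from $z$ to $v_n\in S_M\subset B(a_0,2d_0)$. We have $\|v_n-z\|\le3d_M$ and $d_M\le2^{-n}$. For $y\in C$,

$$\begin{aligned}
\langle F(v_n),v_n-y\rangle&\le\|F(v_n)-F(z)\|\,\|v_n-y\|+\Gamma\|v_n-z\|+\mu_0\|z-y\|\\
&\le\big(L(3d_M)^\nu+\mu_0\big)\|v_n-y\|+6\Gamma d_M.
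\end{aligned}$$

This implies (3.11). □

The main theorem now follows.

**Theorem 3.9** *Let Assumption 3.1 hold, and let $\{x_k\}$ be generated by Algorithm 1.*

(a) *The sequence $\{x_k\}$ converges strongly to $x^*=\Pi_{Sol(F,C)}u$.*

(b) *Suppose also that $E$ is $p$-uniformly convex, that $\theta_n$ is given by (3.2), and that $F$ is $\nu$-Hölder with constant $L$ on a neighbourhood of $x^*$ in $C$. Then there are $c$ and $k_0$ such that, for $k\ge k_0$, the latest output $v$ available after $k$ iterations lies in $C$ and satisfies*

$$\operatorname{res}(v)\le k^{-\nu/p}\exp\big(c\sqrt{\log k}\,\big).$$

*If $F$ is $\nu$-Hölder with constant $L$ on all of $C$, then $c$ and $k_0$ depend only on $p,\kappa,\nu,L,r_0$ and on upper bounds for $\|s\|,\|u\|,\|x^*\|,\|F(x^*)\|$.*

*Proof* (a) By Lemma 3.5 every stage is finite, and along the level-0 centres $\phi(a,u)$ increases to a limit $\varrho_\infty\le\phi(x^*,u)$.

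Suppose the inequality is strict. Choose $\varrho\in(\varrho_\infty,\phi(x^*,u))$, and take the ball $B(z,\eta)$ from Lemma 3.6. The centres are bounded, $d_0=2^{-M}\to0$, and $\phi(\cdot,u)$ is Lipschitz on bounded sets. So for large $n$, every point $w$ of the trapped level-0 walk satisfies $\phi(w,u)\le\varrho$. By (3.1), we also have $\eta\ge\tau_n(\|z-a_0\|+d_0)$ for large $n$. Lemma 3.4(b) then contradicts Lemma 3.6.

Hence $\varrho_\infty=\phi(x^*,u)$. By (3.7) and Lemma 2.1(a),(b), the level-0 centres converge strongly to $x^*$. By Lemma 3.5, every iterate of stage $n$ lies within $2\sum_ld_l\le4d_0$ of a level-0 centre of that stage. Therefore $x_k\to x^*$.

(b) By (3.2), $\beta_n=2^{-n/p+O(\sqrt n)}$, so $\beta_n\le1$ for large $n$. By the proof of (a), the balls $B(a_0,3d_0)$ shrink to $x^*$. Thus Lemma 3.8 applies for all large $n$ with a fixed $\Gamma$. Since $\nu/p\le\min\{\nu,1/2\}$, it gives

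$$\operatorname{res}(v_n)\le2^{-\nu n/p+c_1\sqrt n}. \tag{3.13}$$

By Lemmas 3.5 and 2.1(c), stage $n$ has $O((M+1)2^{pM})$ walks, each of at most $2^n$ iterations. At least one of them is trapped and has exactly $2^n$ iterations. If $n$ is the last stage completed within $k$ iterations, it follows that

$$2^n\le k\le2^{n+c_2\sqrt n}.$$

Combining this with (3.13) proves the estimate.

If $F$ is $\nu$-Hölder on all of $C$, part (a) is not needed. Indeed, $B(a_0,3d_0)\subset B(x^*,4R_0)$ in every stage, so we may take $\Gamma=\|F(x^*)\|+L(4R_0)^\nu$. All constants then have the stated dependence. □

**Remark 3.10** Under the hypotheses of [18] and Slater's condition, Theorem 3.9 applies with $p=2$ and $\nu=1$. It gives the limit asserted there, together with the rate $k^{-1/2+o(1)}$.

Continuous linear equality constraints can also be included. Translate a solution of the equations to the origin and apply the theorem in the closed subspace they define. Only the remaining inequalities then need to be strictly satisfiable in that subspace.

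## 4 Examples

The first example shows that (1.2) can fail under the hypotheses of [18].

**Example 4.1** Let $E=\mathbb R^2$, $h(r,t)=t^2-r$ and $F\equiv(1,0)$. All hypotheses of [18, Theorem 3.8] hold, as does Slater's condition, and $Sol(F,C)=\{0\}$.

Run (1.2) with $u=0$, $x_0=x_1=(1,1)$, initial step size $2$ and zero inertial parameters. These choices are admissible in [18]. Since $F$ is constant, the step rule there keeps $\alpha_k=2$, and $z_k=y_k$. Writing $w_k=x_k=(r_k,t_k)$, we find

$$y_k=\big(r_k-2+\lambda_k,\ (1-2\lambda_k)t_k\big),\qquad\lambda_k=\frac{\max\{t_k^2-r_k+2,\,0\}}{1+4t_k^2},$$

and $x_{k+1}=(1-\beta_k)y_k$.

We have $\lambda_k=1/2$ exactly when $x_k$ lies on the parabola $r+t^2=3/2$, and $x_1$ does not. Choose $\beta_k\in[\frac1{k+2},\frac1{k+1}]$ inductively so that $x_{k+1}$ avoids this parabola. At most two values of $\beta_k$ are excluded at each step. Then $\beta_k\to0$, $\sum\beta_k=\infty$ and $t_k\ne0$ for all $k$. In particular $x_{k+1}\ne y_k$, so the stopping rule of [18] is never met.

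If $x_k\to0$, then $\lambda_k\to2$ and $|t_{k+1}/t_k|\to3$, which is impossible. Hence $\{x_k\}$ does not converge to the solution.

The second example shows that the exponent in Theorem 3.9(b) cannot be improved. It uses the resisting-oracle technique of [16].

**Example 4.2** Let $C=E=\ell_p$ with $2\le p<\infty$, and let $0<\nu\le1$. Consider any deterministic method that evaluates $F$ at $k$ adaptively chosen points and returns a point $v$. Put $n=k+1$ and $R=n^{1/p}\log(2n)$.

*There is a pseudomonotone $F:E\to E^*$, $\nu$-Hölder with constant $1$ and with a zero in the unit ball, for which*

$$\operatorname{res}(v)=\|F(v)\|=\frac1{6R^\nu}.$$

*Proof* For $x\in\mathbb R^n$ put $T_0=0$, $T_i=2\sum_{j\le i}e^{-x_j}$, and

$$\lambda_i=\min\{T_i,1\}-\min\{T_{i-1},1\},\qquad\chi=\min\{1,\max\{T_n-1,0\}\},\qquad G(x)=-\chi\frac{\lambda}{\|\lambda\|_q}.$$

If $T_n(x)\le1$, then $G(x)=0$. This is the case at $\log(2n)(1,\dots,1)$, a point of norm $R$. If $T_n(x)>1$, then $\sum_i\lambda_i=1$ and $\lambda_i=2\omega_ie^{-x_i}$, where

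$$\omega(x)=(1,\dots,1,\vartheta,0,\dots,0),\qquad0<\vartheta\le1.$$

Any two vectors of this form are comparable coordinatewise.

*$G$ is pseudomonotone.* Put $A(\omega,x)=2\sum_i\omega_ie^{-x_i}$. Suppose $\langle G(x),y-x\rangle\ge0$. We may assume $T_n(y)>1$. We claim that $A(\omega(y),x)\le1$. This is clear if $T_n(x)\le1$. Otherwise $\langle\lambda(x),x-y\rangle\ge0$, and $e^t\ge1+t$ gives

$$A(\omega(x),y)=\sum_i\lambda_i(x)e^{x_i-y_i}\ge1=A(\omega(y),y).$$

Hence $\omega(y)\le\omega(x)$, and $A(\omega(y),x)\le A(\omega(x),x)=1$. The claim now yields

$$1\ge\sum_i\lambda_i(y)e^{y_i-x_i}\ge1+\langle\lambda(y),y-x\rangle,$$

so $\langle G(y),y-x\rangle\ge0$.

*$G$ is $6$-Lipschitz from $\ell_p^n$ to $\ell_q^n$.* The map is locally Lipschitz, so it suffices to bound its derivative almost everywhere. The derivative vanishes where $T_n<1$. At almost every other point, $T_n\ne2$ and $T_{j-1}<1<T_j$ for some $j$. There the derivative of $\lambda$ in a direction $\xi$ is

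$$\dot\lambda_i=-\lambda_i\xi_i\ \ (i<j),\qquad\dot\lambda_j=\sum_{i<j}\lambda_i\xi_i,\qquad\dot\lambda_i=0\ \ (i>j).$$

Thus $\|\dot\lambda\|_q\le2\|\lambda\|_q\|\xi\|_p$, and the derivative of $\lambda/\|\lambda\|_q$ has norm at most $4\|\xi\|_p$. Also $|\dot\chi|\le2\|\xi\|_p$, which proves the bound. Since $\|G\|_q\le1$, the map $G$ is also $\nu$-Hölder with constant $6$.

*Choice of $F$.* For signs $\varepsilon_1,\dots,\varepsilon_n$, put $Px=(\varepsilon_ix_i)_{i\le n}$ and

$$F(x)=\frac1{6R^\nu}P^*G(RPx).$$

For every choice of signs, $F$ is pseudomonotone, is $\nu$-Hölder with constant $1$, and has a zero in the unit ball.

If $x_j\le0$, then $T_j(x)\ge2$. In that case $\|G(x)\|_q=1$, and $G(x)$ is supported in the first $j$ coordinates and is determined by $x_1,\dots,x_{j-1}$.

Regard $v$ as the $n$th query. When the $j$th query $x^{(j)}$ is made, choose $\varepsilon_j$ so that $\varepsilon_jx^{(j)}_j\le0$. The value $F(x^{(j)})$ then does not depend on the later signs. So all answers agree with the final operator, and $\|F(v)\|=1/(6R^\nu)$. □

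On this class, Algorithm 1 with $u=0$ and $h_1\equiv-1$ has residual at most $k^{-\nu/p+o(1)}$ uniformly, by the last assertion of Theorem 3.9. The two exponents therefore match. Since $C=E$ in the example, the lower bound also applies to methods that may project onto $C$ at no cost.

## 5 Conclusion

Under Slater's condition, a solvable variational inequality with a continuous pseudomonotone operator in a smooth, uniformly convex space can be solved in norm using one operator value or one constraint subgradient per iteration. For $p$-uniformly convex spaces and operators that are $\nu$-Hölder near the limit, the residual is at most $k^{-\nu/p+o(1)}$. In $\ell_p$, $2\le p<\infty$, neither smooth constraints nor exact projections give a deterministic method a better worst-case exponent. We have not determined whether the factor $\exp(c\sqrt{\log k})$ can be removed, and we make no claim about numerical performance.
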